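# Global Optimality of Stop-to-Stop Driving and the Twist Problem for the Extended Fisher–Kolmogorov Equation

Claude

*Autonomous unpublished manuscript*

*Abstract*—When travel time is priced, eco-driving between two stops is a variational problem with a second-order Lagrangian. Existence of a minimizer that depends smoothly on the stops is known in dynamics as the twist property. For the model equation $\ddddot s-\alpha\ddot s+s^3-s=0$, this property was proved in 2002 for $\alpha\le0$. This paper treats the extended Fisher–Kolmogorov case $\alpha>0$. For every $\alpha>0$ and every positive energy, the property is shown to hold on an interval that contains all bounded solutions. On the whole line it holds at all positive energies if $\alpha\le1$. However, there is an $\alpha_*<\sqrt8$ such that it fails at small positive energies for every $\alpha>\alpha_*$, and some trip then has two global minimizers. The analysis also gives uniqueness conditions that allow aerodynamic drag, and the exact threshold for a class of single-well potentials.

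*Index Terms*—Optimal control, eco-driving, second-order Lagrangians, twist property.

## I. INTRODUCTION

Energy-efficient velocity profiles are usually computed from necessary conditions for optimality, so it is important to know when these conditions have only one solution. Padilla, Weiland and Donkers [1] study this question after removing total derivatives from the cost. They state a uniqueness theorem for a discretized problem with fixed arrival time. Their argument passes from uniqueness for an initial value problem to uniqueness for a boundary value problem. That step requires an injective shooting map, and only their reduction is used here. Other approaches rely on convexity in the kinetic energy [2], [3]. Motor friction per unit distance, however, is concave in that variable.

Monotonicity of the same kind of shooting map is a basic hypothesis in the dynamics of fourth-order equations, where the standard model is

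$$\ddddot s-\alpha\ddot s+s^3-s=0. \tag{1}$$

Van den Berg and Vandervorst [4] introduced this *twist property*, and it underlies the braid-theoretic forcing results for periodic orbits in [5]. For (1), it is proved in [4] when $\alpha\le0$, which is the Swift–Hohenberg case. For $\alpha>0$, the extended Fisher–Kolmogorov (eFK) case, it has been supported by numerical evidence [4]. A local twist property is studied in [6], and simple closed orbits are obtained without the property in [7]. Related non-crossing results in the $(s,\dot s)$-plane are known for bounded solutions when $\alpha\ge\sqrt8$ [8] and for global minimizers [9]. To our knowledge, the twist property for the eFK equation has been neither proved nor disproved.

This paper makes three contributions. First, uniqueness for stop-to-stop trips is reduced to excluding one kind of degenerate solution, which leads to two explicit conditions. One of these reverses the reduction of [1]: a total derivative is added so that friction becomes a virtual road grade. Second, slow passages through a minimum of the potential are shown to destroy uniqueness. Third, the eFK twist property is proved on the range of all bounded solutions at positive energy, and disproved on the whole line (Theorems 4 and 5). The exact set of parameters for which it holds on the whole line is not determined.

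## II. CONTINUOUS-TIME PROBLEM FORMULATION

This section formulates the stop-to-stop problem and relates it to (1). Dots denote time derivatives, primes denote derivatives with respect to the position $s$, and $v=\dot s$, $a=\ddot s$.

### A. Reduction of the Vehicle Model

As in [1], the traction force and the consumed power are

$$u=m\big(a+\sigma v^2+g(s)\big),\qquad P=\beta_0v^2+\beta_1vu+\beta_2u^2 .$$

Here $\sigma,\beta_0,\beta_1\ge0$ and $\beta_2>0$, and $g$ collects gravity and rolling resistance. The arrival time is free, and time is charged at a price $\lambda(s)$. The terms $va$, $vg$, $v^2a$ and $ag+g'v^2$ are total derivatives. Removing them from $(P+\lambda)/(2\beta_2m^2)$ leaves

$$J=\int_0^T\Big(\tfrac12a^2+K(s,v)\Big)dt,\qquad K=G(s)+\tfrac12\alpha(s)v^2+d_3v^3+d_4v^4, \tag{2}$$

where

$$G=\frac{g^2}{2}+\frac{\lambda}{2\beta_2m^2},\quad \alpha=\frac{\beta_0}{\beta_2m^2}-2g'+2\sigma g,\quad d_3=\frac{\beta_1\sigma}{2\beta_2m},\quad d_4=\frac{\sigma^2}{2}.$$

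We study (2) for arbitrary smooth $G,\alpha:\mathbb R\to\mathbb R$ and $d_3,d_4\ge0$, on an interval $I$ where $G>0$. A *trip* is a pair $s_o<s_f$ in $I$. The cost is minimized over $T>0$ and $s\in H^2(0,T)$, subject to

$$s(0)=s_o,\quad s(T)=s_f,\quad v(0)=v(T)=0,\quad v>0\ \text{ on }(0,T). \tag{3}$$

The *basic model* is the case of constant $\alpha$ and $d_3=d_4=0$. Equation (1) is its Euler–Lagrange equation for

$$G(s)=\tfrac14(s^2-1)^2+E, \tag{4}$$

where the constant $E$ selects the energy level.

### B. Laps and the Twist Property

Since $T$ is free, stationary motions satisfy

$$v\dot a-\tfrac12a^2=N(s,v),\qquad N:=vK_v-K=\tfrac12\alpha v^2-G+2d_3v^3+3d_4v^4 . \tag{5}$$

A solution of (3) and (5) that is smooth on $[0,T]$ is called a *lap*. Differentiating (5) gives the Euler–Lagrange equation

$$\ddot a=N_s+K_{vv}\,a, \tag{6}$$

whose flow preserves (5). Where $v=0$, equation (5) gives $a^2=2G>0$. Hence all zeros of $v$ are simple.

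**Definition 1.** Property (U) holds on $I$ if every trip has exactly one lap, this lap is the only global minimizer, and it depends smoothly on $(s_o,s_f)$.

The twist property of [4] asks for a minimizer that is a $C^1$ function of $(s_o,s_f)$, so it follows from (U). Stops at zeros of $G$ are not considered in this paper. Under (U), each lap is also the only minimizer among motions of the same duration. For a constant price, this is the fixed-time problem of [1] between stops, without an upper velocity bound.

## III. UNIQUENESS IN RELATION TO STABILITY

In this section, (U) is reduced to a statement about a linear second-order equation.

### A. Reformulation in the Position Domain

With position as the independent variable, (5) becomes

$$vv''+\tfrac12v'^2=N/v^2. \tag{7}$$

Following [4], let $z=v^{3/2}$. Then $J=\frac49\int(\frac12z'^2+\Phi)\,ds$ with $\Phi=9K/(4v)$, and (7) reads

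$$z''=f(s,z),\qquad f=\Phi_z=\tfrac32Nv^{-5/2},\qquad v^4f_z=\tfrac52G-\tfrac14\alpha v^2+d_3v^3+\tfrac92d_4v^4. \tag{8}$$

For a compactly supported variation $\eta=\sqrt v\,\zeta$ of $z$, the second variation $\int(\eta'^2+f_z\eta^2)\,ds$ equals

$$Q(\zeta)=\int(\dot\zeta^2+U\zeta^2)\,dt,\qquad U=\tfrac12v'^2+\frac{3G}{v^2}-\frac\alpha2+3d_4v^2. \tag{9}$$

Accordingly, the linearization of (7) is $\ddot y=Uy$, or equivalently $\eta''=f_z\eta$ with $\eta=\sqrt v\,y$.

An *arc* is a positive solution of (7) on a compact interval. A lap or arc is *semistable* if $Q(\zeta)\ge0$ for every Lipschitz $\zeta$ with compact support in its interior. Otherwise it is *unstable*.

**Lemma 1.** Every positive solution of (8) on $(s_o,s_f)$ with zero boundary values defines a lap. The laps of a compact set of trips form a compact family. Within a compact subinterval of $I$, sufficiently short trips have at most one lap.

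*Proof.* Fix a compact subinterval of $I$. Choose $\varepsilon,C>0$ such that $f\le-1$ and $f_z>0$ for $z\le2\varepsilon$, and $f\ge-C$ for $z\ge\varepsilon$. Choose $0<\kappa<\frac12$ such that $z_0=\kappa(s-s_o)(s_f-s)\le\varepsilon$ for all trips in this subinterval. Then

$$z_0\le z\le\varepsilon+\tfrac18C(s_f-s_o)^2. \tag{10}$$

Indeed, at a negative minimum of $z-z_0$ we would have $(z-z_0)''\le-1+2\kappa<0$. The upper bound follows from $z''\ge-C$ on $\{z>\varepsilon\}$.

For short trips, (10) gives $z\le2\varepsilon$. Since $f_z>0$ there, the difference of two solutions cannot have a positive maximum. This proves uniqueness.

On a compact set of trips, (10) bounds $v$ and $T=\int z^{-2/3}ds$. It also bounds $z''$, and hence $z'$, on the middle third of the trip. Thus $a$ and $\dot a$ are bounded at the midpoint. Equation (6) is linear in $a$ with bounded coefficients, so the motion extends smoothly to $[0,T]$ with uniform bounds. A limit of such motions satisfies (5) and $v\ge0$. Since zeros of $v$ are simple, the limit is a lap. $\square$

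**Lemma 2.** Every trip has a global minimizer, and every global minimizer is a semistable lap. Every lap $\tilde z$ satisfies $z_1\le\tilde z\le z_2$ for some semistable laps $z_1,z_2$ of the same trip.

*Proof.* Set $\Phi(s,0)=+\infty$. Minimize $J$ over $z\in H_0^1(s_o,s_f)$ in any of the classes

$$z\ge0,\qquad z\ge\tilde z,\qquad 0\le z\le\tilde z .$$

Each class contains a function of finite cost, namely $z_0$ or $\tilde z$. Since $\Phi\ge-Cz^{2/3}$, the direct method and Fatou's lemma give a minimizer $z$.

The function $\max(z,z_0)$ lies in the same class. Replacing $z$ by it changes $\frac94J$ by at most

$$\int_{\{z<z_0\}}\big(z_0'(z_0-z)'-(z_0-z)\big)\,ds=(2\kappa-1)\int(z_0-z)_+\,ds .$$

Hence $z\ge z_0$, and in the first class $z$ solves (8).

In the other two classes, one-sided variations show that $d=|z-\tilde z|$ satisfies $d''\le Cd$ locally, in the sense of distributions. By the strong maximum principle, either $d\equiv0$ or $d>0$ in the interior. In both cases $z$ solves (8). By Lemma 1, $z$ is a lap.

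Variations of at least one sign are admissible, and $Q(|\zeta|)=Q(\zeta)$. Therefore $z$ is semistable. Finally, every motion satisfying (3) defines an element of the first class with the same cost. $\square$

### B. Critical Laps

A lap is called *critical* if $\ddot y=Uy$ has a solution that is smooth on $[0,T]$, positive on $(0,T)$, and satisfies $y=\dot y=0$ at both ends.

**Theorem 1.** If no trip in $I$ has a critical lap, then (U) holds on $I$.

*Proof.* A lap from $s_o$ solves (6) with initial data

$$(s,v,a,\dot a)=\big(s_o,\,0,\,\sqrt{2G(s_o)},\,j\big)$$

for some $j\in\mathbb R$. Since the next zero of $v$ is simple, the stopping position $X(s_o,j)$ is smooth near this lap. Let $\xi=\partial s/\partial j$ at fixed time. The derivative of $v$ with respect to $j$ at fixed position is $y=\dot\xi-a\xi/v$, and it solves $\ddot y=Uy$. The function $vy=v\dot\xi-a\xi$ is smooth on $[0,T]$, and

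$$y=\tfrac13t^2+O(t^3)\ \text{ as }t\to0,\qquad (vy)(T)=\sqrt{2G(s_f)}\;\partial_jX. \tag{11}$$

Suppose that the lap is semistable. We claim that $y>0$ on $(0,T)$. Otherwise, let $t_1$ be its first zero and put $\zeta=y\mathbf 1_{[0,t_1]}$. Then $Q(\zeta)=0$. Since $U=O(t^{-2})$ and $y=O(t^2)$, cutting off $\zeta$ near $t=0$ changes $Q$ arbitrarily little. Semistability therefore forces $\zeta$ to solve $\ddot\zeta=U\zeta$ weakly across $t_1$. This contradicts $\dot y(t_1)\ne0$.

It follows that $\partial_jX\ge0$. If $\partial_jX=0$, then $y$ is smooth at $T$ by (11), so $Uy=\ddot y$ is bounded there. Since $U\ge c(T-t)^{-2}$ near $T$ for some $c>0$, we get $y=O((T-t)^2)$, and the lap is critical. Hence $\partial_jX>0$.

By the implicit function theorem, each semistable lap continues smoothly, and locally uniquely, to nearby trips. The function $vy/t^3$ remains positive on the closed time interval. The continued laps are thus semistable, because $Q(\zeta)=\int y^2\big(\frac{d}{dt}(\zeta/y)\big)^2dt$.

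Limits of semistable laps are semistable. By Lemma 1, the number of semistable laps is therefore finite and locally constant on the connected set of trips. It equals one for short trips, and hence for all trips. Lemma 2 now shows that every lap coincides with the semistable one, which is the global minimizer. $\square$

## IV. CONDITIONS FOR A UNIQUE GLOBAL SOLUTION

This section derives two tools for excluding critical laps. The first is a Riccati comparison. The second tests $y$ against translations and dilations of the lap, a standard device in exact multiplicity theory, see, e.g., [10].

### A. Identities Along a Critical Lap

For continuous, piecewise $C^1$ functions $p(s)$ and $q(s)$, define

$$\Delta(s,v)=3G-\tfrac32p^2-2pq\,v-\big(\tfrac12\alpha+p'+q^2\big)v^2-q'v^3 .$$

**Lemma 3.** Consider a critical lap and a point $c\in(s_o,s_f)$, and let $r=p/v+q$. If $\Delta\ge0$ along the lap on $(c,s_f)$, then $\dot y<ry$ at $c$. If $\Delta\ge0$ on $(s_o,c)$, then $\dot y>ry$ at $c$. In particular, $\Delta\ge0$ cannot hold along the whole lap.

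*Proof.* The function $M=y\dot y-ry^2$ tends to zero at both ends. Using $\dot r=p'-pv'/v+q'v$ and (9), we obtain

$$\dot M=(\dot y-ry)^2+\Big(\tfrac12\big(v'+p/v\big)^2+\Delta/v^2+3d_4v^2\Big)y^2 .$$

This gives the two inequalities in non-strict form. Equality would force $\dot y=ry$ and $v'=-p/v$ between $c$ and the corresponding end. Then $\frac{d}{dt}(vy)=q\,vy$, which is impossible because $vy$ is positive at $c$ and tends to zero in finite time. $\square$

Next, define

$$S=vv''y-v'\dot y,$$

the Wronskian of $y$ and $v'$ with respect to time. Differentiating (7) in $s$ gives $\frac{d^2}{dt^2}v'-Uv'=N_s/v$. At an end time $t_e$, we have $v'\sim(t-t_e)^{-1}$ and $y=\kappa_e(t-t_e)^2+O(|t-t_e|^3)$ with $\kappa_e\ge0$. Consequently,

$$S'=N_s\,y/v^2,\qquad S\to-3\kappa_e\le0\ \text{ at each end}. \tag{12}$$

For $c\in\mathbb R$, let $\delta_c=v-(s-c)v'$. This is the value at $c$ of the tangent to $v$ at $s$. Set

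$$R_c=v\dot y+(s-c)S=(s-c)\,vv''y+\delta_c\,\dot y. \tag{13}$$

In the basic model, (7) and (9) give $U+vv''=2G/v^2$. Together with (12), this yields

$$R_c'=\big(2G-(s-c)G'\big)\,y/v^2. \tag{14}$$

### B. Two Uniqueness Conditions

**Theorem 2.** Property (U) holds on $I$ under either of the following conditions.

(a) For some $s_*\in[-\infty,\infty]$, both $G$ and $-\alpha$ are nondecreasing on $I\cap\{s\le s_*\}$ and nonincreasing on $I\cap\{s\ge s_*\}$.

(b) There is a $p\in C^1(I)$ with $p'\le-\alpha/2$ and $p^2\le2G$.

*Proof.* By Theorem 1, it suffices to exclude critical laps. Under (b), this follows from Lemma 3 with $q=0$.

Under (a), $N_s=\frac12\alpha'v^2-G'$ is nonpositive to the left of $s_*$ and nonnegative to the right. By (12), $S\le0$ along a critical lap. The function $\eta=\sqrt v\,y$ has a positive interior maximum, at which $f_z\le0$ and $\dot y=-v'y/2$. By (8), the first relation implies $\alpha v^2\ge10G$, and thus $N\ge4G>0$. By (7), the second gives $S=Ny/v^2>0$, a contradiction. $\square$

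**Remark 1.** Up to a total derivative, $\frac12a^2+\frac12\alpha v^2+G$ equals

$$\tfrac12(a+p)^2+\big(\tfrac12\alpha+p'\big)v^2+G-\tfrac12p^2 .$$

Condition (b) thus describes a vehicle on a virtual grade $p$, with nonpositive friction and a nonnegative price of time. For constant $\alpha$, the parabolic crest $p=-\alpha(s-c)/2$ shows that (U) holds whenever

$$G(s)\ge\tfrac18\alpha^2(s-c)^2\quad\text{on }I\text{ for some }c. \tag{15}$$

## V. LOSS OF UNIQUENESS

This section shows that, for superquadratic potentials, one unstable arc produces a trip with two global minimizers. It then identifies a source of such arcs.

**Theorem 3.** Consider the basic model with $\alpha>0$, $G>0$ on $\mathbb R$, and $G(s)/s^2\to\infty$ as $|s|\to\infty$. If an unstable arc exists, then some trip has at least two global minimizers. Moreover, global minimizers cannot be selected continuously in $(s_o,s_f)$, so the twist property fails on $\mathbb R$.

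*Proof.* We first show that every arc extends to a lap. By symmetry, it suffices to continue it to the right. Since $z''\le\frac34\alpha z^{-1/3}$, the quantity $z'^2-\frac94\alpha z^{2/3}$ is nonincreasing wherever $z'>0$. Hence $v$ grows at most linearly in $s$.

If the arc extended to $+\infty$, then $G\ge\max(\alpha v^2,s^2)$ for large $s$. This gives $z''\le-cs^{-1/2}$ with $c>0$, so $z'\to-\infty$, contradicting $z>0$. The maximal interval is therefore bounded on the right, and $\liminf z=0$ at its end. Since $z$ is concave wherever it is small, $z\to0$ there. Lemma 1 shows that the extended arc is a lap.

Extend the unstable arc to a lap with initial position $s_o$ and parameter $\tilde j$. By Lemma 2, this lap is not a minimizer. The preceding argument also shows that $X(j)=X(s_o,j)$ is defined and continuous for all $j\in\mathbb R$.

We have $X(j)\to s_o$ as $j\to-\infty$. Indeed, in the variables $\theta=|j|t$ and $j^2(s-s_o)$, the solution of (6) converges to $\frac12\sqrt{2G(s_o)}\,\theta^2-\frac16\theta^3$. The derivative of this limit changes sign at a finite $\theta>0$.

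Let $A_-$ and $A_+$ be the sets of $s_f>s_o$ that have a minimizer with $j<\tilde j$ and with $j>\tilde j$, respectively. They cover $(s_o,\infty)$. The set $A_-$ is nonempty, because short trips have only one lap. The set $A_+$ is nonempty, because $X$ is bounded on $(-\infty,\tilde j]$.

A limit of minimizers is a minimizer, since any competitor can be stretched affinely to a nearby trip with a small change of cost. By Lemma 1, and because $\tilde j$ is not minimizing, both sets are closed in $(s_o,\infty)$. They therefore intersect, which gives two minimizers.

Finally, a continuous selection would have a continuous parameter $j$, again by compactness. This parameter lies below $\tilde j$ for short trips and above it for long trips. It would thus take the value $\tilde j$, which is impossible. $\square$

**Lemma 4.** In the general model (2), let $G=F+E$, where $F\ge0$ and $F(s_*)=0$. If $\alpha(s_*)>2\sqrt{F''(s_*)}$, then an unstable arc exists for all sufficiently small $E>0$.

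*Proof.* Write $\alpha_0=\alpha(s_*)$ and $k=F''(s_*)$. Substitute $s=s_*+\varepsilon x$ and $v=\varepsilon V$. As $\varepsilon\to0$ and $E/\varepsilon^2\to0$, equations (7) and (9) converge locally uniformly to those of the basic model with coefficient $\alpha_0$ and potential $kx^2/2$. A negative value of $Q$ on an arc persists under such perturbations. It therefore suffices to find an unstable arc in the limit.

Choose $\nu_1>\nu_2\ge0$ with $\nu_1^2+\nu_2^2=\alpha_0$ and $\nu_1^2\nu_2^2=k$. Let $c_i=\cosh\nu_it$ and $h_i=\int_0^tc_i\,dt$. Then

$$x=\tfrac12(h_1+h_2),\qquad V=\tfrac12(c_1+c_2)>0$$

solves (6). It satisfies (5) at $t=0$, and hence for all $t$.

The limit equation is invariant under joint dilation of $x$ and $V$, so $y=V-x\,dV/dx$ solves its linearization. Direct computation gives

$$4Vy=2+2c_1c_2-(\nu_1^2+\nu_2^2)\,h_1h_2 .$$

This expression is even in $t$ and positive at $t=0$. It tends to $-\infty$ as $|t|\to\infty$: for $\nu_2>0$ because $\nu_1^2+\nu_2^2>2\nu_1\nu_2$, and for $\nu_2=0$ because $h_2=t$. Thus $y$ has two zeros. By Jacobi's condition, any arc containing both in its interior is unstable. $\square$

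**Corollary 1.** Let $F$ be smooth, with $F(0)=0$, $F(s)\ge\frac12F''(0)s^2\ge0$, and $F(s)/s^2\to\infty$ as $|s|\to\infty$. The basic model with $G=F+E$ has the twist property on $\mathbb R$ for all $E>0$ if and only if $\alpha\le2\sqrt{F''(0)}$.

*Proof.* For $\alpha\le0$, apply Theorem 2(b) with $p=0$. For $0<\alpha\le2\sqrt{F''(0)}$, apply (15). For larger $\alpha$, apply Lemma 4 and Theorem 3. $\square$

In particular, the constant $\frac18$ in (15) cannot be lowered.

**Remark 2.** Consider the vehicle of Section II with a constant price, at a point where $g=0$ and $g'\le0$. There $F=g^2/2$ gives $\alpha-2\sqrt{F''}=\beta_0/(\beta_2m^2)$. For any $\beta_0>0$ and a sufficiently small positive price, Lemma 4 yields a stationary passage that is not locally optimal for its own end positions and velocities. Like Theorem 3, this statement concerns free arrival time.

## VI. THE EXTENDED FISHER–KOLMOGOROV EQUATION

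In this section, the results are applied to the basic model with the double-well potential (4). The equilibria $\pm1$ of (1) are saddle-foci for $0<\alpha<\sqrt8$ and real saddles for $\alpha\ge\sqrt8$.

### A. Where the Twist Property Holds

**Theorem 4.** Property (U) holds on $I$ in each of the following cases.

(i) $E\le0$, $\alpha$ is arbitrary, and $I$ is a component of $\{G>0\}$.

(ii) $E>0$, $\alpha$ is arbitrary, and $I=[-1,1]$.

(iii) $E>0$, $I=\mathbb R$, and either $\alpha\le1$ or $E\ge\alpha^2/8+\alpha^4/64$.

(iv) $E>0$, $\alpha\le\sqrt8$, and $I$ is $[-\sqrt2,\sqrt2]$, $[-1,\infty)$ or $(-\infty,1]$.

*Proof.* Cases (i) and (ii) follow from Theorem 2(a).

*Case (iii).* The minimum of $G-\alpha^2s^2/8$ is $E-\alpha^2/8-\alpha^4/64$, so the second alternative follows from (15). For $\alpha\le1$, define odd functions $p,q$ by

$$(p,q)=\big(\tfrac12s(1-s^2),\,-\tfrac12s\big)\ \text{ for }0\le s\le1,\qquad (p,q)=\big(1-s,\,-\tfrac12\big)\ \text{ for }s\ge1 .$$

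For $|s|<1$, write $b=s^2$. Then

$$\begin{aligned}4\Delta&\ge3(1-b)^2\big(1-\tfrac12b\big)+2b(1-b)v-(4-5b)v^2+2v^3\\&\ge3(1-b)^3-4(1-b)v^2+2v^3\ \ge\ \big(3-\tfrac{64}{27}\big)(1-b)^3 .\end{aligned}$$

For $x=|s|-1>0$, we have $G\ge x^2$, and hence $\Delta\ge\frac32x^2-xv+\frac14v^2\ge0$. Lemma 3 and Theorem 1 give (U).

*Case (iv).* By (iii), we may assume $\alpha>0$. Suppose that a critical lap exists. By the proof of Theorem 2(a), $(s_o,s_f)$ contains at least one of the points $\pm1$. Let

$$c_-=\max(s_o,-1),\qquad c_+=\min(s_f,1),$$

and write $R_\pm,\delta_\pm$ for $R_{c_\pm},\delta_{c_\pm}$.

If $c_+=1<s_f$, apply Lemma 3 on $(1,s_f)$ with $p=-\alpha(s-1)/2$ and $q=0$. This is permitted because $p^2\le2(s-1)^2\le2G$ there. It gives $\dot y<0$ at $s=1$, so $R_+(c_+)<0$. If $c_+=s_f$, then $R_+\to0$ at $c_+$ by (12) and (13). Thus $R_+(c_+)\le0$ in both cases. Symmetrically, $R_-(c_-)\ge0$.

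For $|s|<1$ and $|c|\le1$,

$$2G-(s-c)G'=\tfrac12(1-s^2)\big((s-c)^2+1-c^2\big)+2E>0. \tag{16}$$

By (14), it follows that $R_->0>R_+$ on $(c_-,c_+)$. The definitions of $\delta_\pm$ and $R_\pm$ give

$$(s-c_-)\delta_++(c_+-s)\delta_-=(c_+-c_-)\,v,\qquad \delta_+R_--\delta_-R_+=(c_+-c_-)\,v^2v''y .$$

The first identity shows that at least one of $\delta_\pm$ is positive. The second then shows that, on $(c_-,c_+)$,

$$\delta_-\ge0\ \text{ and }\ \delta_+\ge0\quad\Longrightarrow\quad v''>0. \tag{17}$$

We now find a point that violates (17).

Suppose that $c_-=s_o$ or $c_+=s_f$. The slope of $v$ is infinite at that end, so $v$ rises above its chord over $[c_-,c_+]$. At a point where the excess is largest, $v''\le0$ and the tangent lies above the chord. Hence $\delta_\pm>0$ there, contradicting (17). This settles the two half-lines.

It remains to consider $-\sqrt2\le s_o<-1$ and $1<s_f\le\sqrt2$. At the maximum of $v$, equation (7) gives $N\le0$. Since $G\le G(0)$ on $[-\sqrt2,\sqrt2]$, we obtain $\frac12\alpha\max v^2\le G(0)$. Thus $N\le0$ and $v''\le0$ at $s=0$. By (17), one of $\delta_\pm(0)$ is negative, and by symmetry we may assume $\delta_-(0)<0$.

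Since $\delta_-(-1)=v(-1)>0$, the function $\delta_-$ has a largest zero $s_1$ in $(-1,0)$. On $(s_1,0)$, the ratio $v/(s+1)$ increases because $\delta_-<0$, while $G/(s+1)^2$ decreases by (16). Hence $N/(s+1)^2$ increases, and $N<0$ at $s_1$. By (7), $v''(s_1)<0$. But $\delta_-(s_1)=0$ and $\delta_+(s_1)>0$, contradicting (17).

Critical laps are therefore excluded, and Theorem 1 applies. $\square$

**Remark 3.** It is known that every solution of (1) that is bounded on $\mathbb R$ satisfies $|s|\le\sqrt2$ if $\alpha>0$, and $|s|\le1$ if $\alpha\ge\sqrt8$ [8], [11]. For every $\alpha>0$ and $E>0$, Theorem 4 thus gives the twist property on an interval containing all bounded solutions. In particular, each piece of a bounded solution of positive energy between consecutive extrema is the unique global minimizer of its trip.

**Remark 4.** At the singular level $E=0$ with $0<\alpha\le\sqrt8$, two points of $(-\sqrt2,\sqrt2)\setminus\{\pm1\}$ are joined by at most one lap. Indeed, such a lap has simple stops, so it is a limit of laps with $E>0$. By Theorem 4, it is semistable. The exclusion of critical laps in case (iv) remains valid at $E=0$, so $\partial_jX>0$. The lap therefore persists with the same stops for small $E>0$, and two such laps would contradict Theorem 4.

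### B. Where the Twist Property Fails

Corollary 1 suggests that the twist property is lost exactly at $\alpha=\sqrt8$. For the double well, it is lost earlier.

**Theorem 5.** There are constants $\alpha_*\in[1,\sqrt8)$ and $\varepsilon_0>0$ such that the twist property fails on $\mathbb R$, and some trip has at least two global minimizers, in each of the following cases.

(i) $\alpha>\alpha_*$ and $E>0$ is sufficiently small, depending on $\alpha$.

(ii) $\alpha\ge1/\varepsilon_0$ and $0<E\le(\varepsilon_0\alpha)^4$.

*Proof.* By Theorem 3, it suffices to find an unstable arc.

*Case (ii).* The substitution $s=\varepsilon_0\alpha x$, $v=\varepsilon_0\alpha^{3/2}V$ turns (7) into the basic model with coefficient $1$ and potential

$$\frac{(\varepsilon_0^2x^2-\alpha^{-2})^2}{4\varepsilon_0^2}+\frac{E}{\varepsilon_0^2\alpha^4}\ \le\ \varepsilon_0^2\Big(\tfrac14(x^2+1)^2+1\Big).$$

For small $\varepsilon_0$, the unstable arc from the proof of Lemma 4 with $\alpha_0=1$ and $k=0$ persists.

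*Case (i).* For $\alpha>\sqrt8$, apply Lemma 4 at $s_*=1$. We next construct an unstable arc for $(\alpha,E)=(\sqrt8,0)$. It persists for all nearby $(\alpha,E)$, which gives $\alpha_*<\sqrt8$.

Put $x=s-1$ and $w=v^2/\sqrt2$. Equation (7) becomes

$$\mathcal F[w]:=2ww''-\tfrac12w'^2-4w+2x^2+2x^3+\tfrac12x^4=0,$$

with linearization $\mathcal L_w\psi=2w\psi''-w'\psi'+(2w''-4)\psi$. For

$$w_0=x^2-\tfrac13x^3-\tfrac1{12}x^4,\qquad \psi=1-2x,$$

substitution gives

$$\mathcal F[w_0]=O(x^5),\qquad \mathcal L_{w_0}\psi=4x^2+\tfrac{10}3x^3. \tag{18}$$

For $\mu>0$, let $w=w_0+\mu\psi+\omega$ be the solution of $\mathcal F[w]=0$ with $\omega(0)=\omega'(0)=0$. Define

$$\rho=\sqrt{x^2+\mu},\qquad \Lambda=1+\log(\rho/\sqrt\mu),\qquad B=\rho^3+\mu\Lambda .$$

These functions increase with $|x|$. We claim that, for a fixed small $\varepsilon$ and all sufficiently small $\mu$, the solution exists on $|x|\le\varepsilon$ and satisfies

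$$\tfrac14\rho^2\le w\le4\rho^2,\qquad |\omega'|\le C\rho B,\qquad \omega''=O(B), \tag{19}$$

with constants independent of $\mu$.

By (18), $\mathcal F[w_0+\mu\psi]=O(\rho^5+\mu\rho^2)$. Since also $2w_0''-4=O(\rho)$, we have

$$2w^{3/2}\big(w^{-1/2}\omega'\big)'=2w\omega''-w'\omega'=O\big(\rho^5+\mu\rho^2+\rho|\omega|+\omega'^2\big). \tag{20}$$

Suppose that $|\omega'|\le C\rho B$ between $0$ and $x$. Then $|\omega|\le C\rho^2B$, which gives the bounds on $w$ when $\varepsilon$ and $\mu$ are small. Integrating (20) and using $\int_0^{|x|}\rho^{-1}\le\Lambda$ yields

$$|\omega'|\le C_1\rho B\big(1+C\varepsilon+C^2(\rho^3+\mu\Lambda^2)\big),$$

where $C_1$ is an absolute constant. Choose $C=2C_1$, then $\varepsilon$ small, and then $\mu$ small. The assumed bound improves strictly, so it extends to $|x|\le\varepsilon$ by continuation. The bound on $\omega''$ follows from (20) and $w'=O(\rho)$. This proves (19).

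From (18) and (19), $\mathcal L_w\psi=4x^2+O(B)$. Fix a smooth cutoff $\chi$, supported in $(-\varepsilon,\varepsilon)$ and equal to one near $0$. A variation $\zeta$ of $v$ corresponds to the variation $\sqrt2\,v\zeta$ of $w$. Hence, after integration by parts, $Q(\chi\psi/v)$ is a positive constant times

$$\int2w^{-1/2}\chi'^2\psi^2\,dx-\int w^{-3/2}\chi^2\,\psi\,\mathcal L_w\psi\,dx. \tag{21}$$

The first integral stays bounded as $\mu\to0$. The contribution of $O(B)$ to the second also stays bounded, since $\int_{\mathbb R}\mu\Lambda\rho^{-3}dx$ is finite and independent of $\mu$. The term $4x^2$ contributes at least $c\log(1/\mu)$ for some $c>0$. Thus (21) is negative for small $\mu$, and the arc is unstable. $\square$

**Remark 5.** By Theorems 4(iii) and 5(ii), the energy above which the twist property always holds on $\mathbb R$ is of exact order $\alpha^4$ as $\alpha\to\infty$.

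## VII. CONCLUSIONS

Uniqueness for stop-to-stop driving with priced time has been reduced to the absence of critical laps. For the eFK equation, this gives the twist property for every $\alpha>0$ and every positive energy on an interval containing all bounded solutions. On the whole line the property is false in general, even for some parameters at which the wells are saddle-foci. The largest $\bar\alpha$ such that it holds on $\mathbb R$ for all $\alpha<\bar\alpha$ and all $E>0$ satisfies $1\le\bar\alpha<\sqrt8$. Its exact value remains open.
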